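\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oq}{\overline{q}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sizing Reserve Fuel: Convex Bounds Within a Factor $\pi/2$ of the Maximal Energy Cost of Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that must complete a task under disturbances needs energy in reserve, and sizing this reserve calls for a bound that is both safe and tight. We study the reserve needed to steer a controllable linear time-invariant system to the origin at a given time, when the inputs are unconstrained and the disturbance is bounded in amplitude and known to the controller. The bounds of Padmanabhan, Bakker, Dinkar and Ornik on this reserve, and on their additive and multiplicative metrics, can be off by an arbitrarily large factor. We replace them by three convex programs that are never more conservative. Each overestimates the additional energy, absolute or relative, by a factor of at most $\pi/2$, however small that energy is compared with the nominal one. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant in general. We then go below this constant for systems with few actuators. With $n$ states, a fixed number of inputs, drift matrix $A$ and a horizon $t_f$ such that $\|A\|t_f=O(\log n)$, the reserve at a given initial state is found to any fixed relative accuracy by a search over polynomially many disturbances. Two examples compare the bounds in closed form.
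\end{abstract}

\section{Introduction}\label{sec:intro}
A vehicle that is pushed off course spends fuel on correcting its motion. Its designer needs to know how much fuel to carry beyond the disturbance-free requirement, since too little endangers the task and too much wastes payload. Padmanabhan, Bakker, Dinkar and Ornik \cite{PBDO} posed this question for finite-time stabilization of a linear system, with control energy standing for fuel. Their main result is an upper bound on the worst-case minimum energy under amplitude-bounded disturbances, from which they obtain bounds on an additive and a multiplicative metric. They observed that all three bounds are conservative, and asked for tighter ones and for a description of the worst disturbance. Subsequent work has carried energy metrics to actuator malfunctions \cite{PO24,PO25} and to temporal logic tasks in discrete time \cite{DPOJ}. These papers address other models and tasks, and we know of no later improvement of the three bounds in \cite{PBDO}.

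The underlying problem is to maximize a convex quadratic function over a box. For a homogeneous quadratic, semidefinite relaxation is accurate to a factor $\pi/2$, by work of Rietz \cite{Rietz} and Nesterov \cite{Nesterov}. This constant improves slightly in finite dimensions \cite{BOV}, and Bri\"et, Regev and Saket \cite{BRS} proved that no smaller constant is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Juditsky, Kotsalis and Nemirovski \cite{JKN} treat more general constraints, with larger factors. Applied to our problem, Nesterov's theorem controls the \emph{total} energy. It allows an error of $57\%$ of the nominal energy, which may be far more than the whole reserve. Weaker constants for the reserve itself can be extracted from known tools. For example, the matrix cube theorem of Ben-Tal and Nemirovski \cite{BN} loses a factor $\pi/2$ in the disturbance amplitude, and hence $\pi^2/4$ in the reserve at a given initial state.

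In this paper we obtain the optimal constant for all three quantities of \cite{PBDO}, under the same assumptions: a controllable system, unconstrained inputs, and a disturbance known in advance. Our first result bounds the disturbed energy by a convex program whose value is at most the true energy for a disturbance amplitude larger by a factor $\sqrt{\pi/2}\approx1.25$. It therefore determines the reserve within a factor $\pi/2$. We then prove the same factor for the additive metric $r_A$ and for the relative reserve $1/r_M-1$, where $r_M$ is the multiplicative metric. The programs are relaxations of a standard kind, and the contribution lies in their guarantees. The two metrics are the harder cases, because the initial state is also chosen adversarially and must satisfy its constraint after rounding. For the first we construct a bounded substitute for a Gaussian vector. For the second we remove the nonconvex constraint by an inversion and apply a Gaussian correlation inequality. A reduction from \cite{BRS} shows that $\pi/2$ cannot be lowered in general. It can be lowered to $1+\varepsilon$ for the reserve at a given state, at polynomial cost, when $\varepsilon$ and the number of inputs are fixed and $\|A\|t_f=O(\log n)$.

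The paper proceeds as follows. Section~\ref{sec:prelim} collects notation and formulates the problem. Section~\ref{sec:energies} describes the worst disturbance and bounds the disturbed energy. Section~\ref{sec:metrics} treats the two metrics and compares our bounds with those of \cite{PBDO}. Section~\ref{sec:comp} covers computation, hardness and systems with few actuators, and Section~\ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Facts}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum. A matrix $Y\succeq0$ defines the seminorm $\|b\|_Y=\sqrt{b^TYb}$. The standard basis vectors are $e_i$, and $\sign(\cdot)$ acts on each entry. Throughout,
\[
\kappa=\sqrt{\pi/2},
\]
so that $\E|G|=1/\kappa$ for a standard Gaussian variable $G$.

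We use the inequality of Khatri and \v{S}id\'ak \cite{Khatri,Sidak}. If $\xi$ is a centered Gaussian vector and $\mathcal K$ is a closed convex set with $\mathcal K=-\mathcal K$, then for every vector $b$ and every $r\ge0$,
\begin{equation}\label{eq:KS}
\mathbb P(\xi\in\mathcal K,\ |b^T\xi|\le r)\ge\mathbb P(\xi\in\mathcal K)\,\mathbb P(|b^T\xi|\le r).
\end{equation}
We also use Archimedes' observation that a one-dimensional projection of the uniform distribution on a sphere in $\R^3$ is uniform on an interval.

\subsection{Problem Formulation}
The system is
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0,
\end{equation}
with $x(t),w(t)\in\R^n$, $u(t)\in\R^p$ and $(A,B)$ controllable. The set $\mathcal W$ consists of the measurable disturbances with $\|w(t)\|_\infty\le\ow$, where $\ow>0$. The task is to reach $x(t_f)=0$ at a fixed time $t_f>0$. As in \cite{PBDO}, the input is any square-integrable function and may depend on the whole of $w$. We allow $x_0=0$.

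\begin{definition}[Nominal and Disturbed Energies \cite{PBDO}]
Let $E(x_0,w)$ be the least value of $\int_0^{t_f}\|u(t)\|^2\dd t$ over inputs that give $x(t_f)=0$ in \eqref{eq:sys}. The \emph{nominal energy} is $E_N^*=E(x_0,0)$, and the \emph{disturbed energy} is $E_D^*=\sup_{w\in\mathcal W}E(x_0,w)$.
\end{definition}

\begin{definition}[Reserve]
The \emph{reserve} at $x_0$ is $\Delta=E_D^*-E_N^*$.
\end{definition}

We display arguments, as in $E_D^*(\ow)$ or $\Delta(x_0,\ow)$, only when they vary. Let $W_B=\int_0^{t_f}e^{At}BB^Te^{A^Tt}\dd t$, and let $W_B^{-1}=U\Lambda U^T$ with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The bound that we set out to improve is \cite[Proposition~1]{PBDO}:
\begin{equation}\label{eq:old}
E_D^*\le E_N^*+2\oq\|Dx_0\|_1+c,
\end{equation}
where
\[
\oq=\ow\|U\|_1\int_0^{t_f}\|e^{At}\|_\infty\dd t,\qquad D=\Lambda U^Te^{At_f},\qquad c=\oq^2\sum_{j=1}^n\lambda_j.
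\]

\section{Nominal and Disturbed Energies}\label{sec:energies}
We first pass to coordinates in which energy is squared length. Define
\begin{equation}\label{eq:M}
M=\big(e^{A^Tt_f}W_B^{-1}e^{At_f}\big)^{1/2}\succ0,\qquad a=Mx_0,\qquad v(w)=\int_0^{t_f}Me^{-At}w(t)\dd t.
\end{equation}

\begin{lemma}[Minimum Energy {\cite[Lemmas 1 and 2]{PBDO}}]\label{lem:min}
For every $w\in\mathcal W$, we have $E(x_0,w)=\|a+v(w)\|^2$. In particular, $E_N^*=\|a\|^2$.
\end{lemma}

The set $\mathcal Z=\{v(w):w\in\mathcal W\}$ is compact, convex and symmetric about the origin. Let $\rho=\max_{v\in\mathcal Z}\|v\|$ be its radius. With $g_i(t)=Me^{-At}e_i$, its support function is
\[
h(\xi)=\max_{v\in\mathcal Z}\xi^Tv=\ow\sum_{i=1}^n\int_0^{t_f}|g_i(t)^T\xi|\dd t,
\]
and the maximum is attained by the disturbance
\begin{equation}\label{eq:wxi}
w_\xi(t)=\ow\,\sign\big(e^{-A^Tt}M\xi\big).
\end{equation}
The next lemma is a form of the classical bang-bang principle.

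\begin{lemma}[Worst-Case Disturbance]\label{lem:worst}
For every $\xi\in\R^n$, we have $E(x_0,w_\xi)-E_N^*\ge2h(\xi)-\|\xi-a\|^2$, and
\begin{equation}\label{eq:exact}
\Delta=\max_{\xi\in\R^n}\big[2h(\xi)-\|\xi-a\|^2\big].
\end{equation}
If $w^*$ attains $E_D^*$ and $\xi^*=a+v(w^*)$, then each entry of $w^*$ equals that of $w_{\xi^*}$ at almost every time where the latter is nonzero. Moreover,
\begin{equation}\label{eq:scale}
\rho^2\le\Delta\le\rho^2+2\rho\|a\|,\qquad \Delta(x_0,s\ow)\le s^2\Delta(x_0,\ow)\quad\text{for }s\ge1.
\end{equation}
\end{lemma}

\begin{proof}
For all $v$ and $\xi$,
\begin{equation}\label{eq:id}
\|a+v\|^2-\|a\|^2=2\xi^Tv-\|\xi-a\|^2+\|a+v-\xi\|^2.
\end{equation}
Taking $v=v(w_\xi)$ gives the first claim. Taking $v=v(w^*)$ and $\xi=\xi^*$ gives
\[
\Delta=2\xi^{*T}v(w^*)-\|\xi^*-a\|^2\le2h(\xi^*)-\|\xi^*-a\|^2\le\Delta.
\]
This proves \eqref{eq:exact}. It also shows that $\xi^{*T}v(w^*)=h(\xi^*)$, which forces the stated form of $w^*$. Finally, symmetry of $\mathcal Z$ gives $\Delta(x_0,s\ow)=\max_{v\in\mathcal Z}(2s|a^Tv|+s^2\|v\|^2)$, and \eqref{eq:scale} follows.
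\end{proof}

The problem \eqref{eq:exact} is not convex. We relax it by replacing $\xi\xi^T$ with a matrix $Y\succeq0$. Define
\begin{equation}\label{eq:H}
H(Y)=\ow\sum_{i=1}^n\int_0^{t_f}\|g_i(t)\|_Y\dd t.
\end{equation}
This function is concave, is positive for $Y\ne0$, and satisfies $H(\xi\xi^T)=h(\xi)$. Our bound on the disturbed energy is
\begin{equation}\label{eq:Ehat}
\widehat E_D=\Big(\max_{Y\succeq0,\ \tr Y=1}\big[\|a\|_Y+H(Y)\big]\Big)^2.
\end{equation}
To return from $Y$ to a vector, we need a moment comparison. Its proof follows the unimodality method of Lata\l a and Oleszkiewicz \cite{LO}. Call a random variable \emph{spherical} if it has the law of $b^T\omega$, where $b\in\R^d$ and $\omega$ is uniform on the sphere of radius $\sqrt d$ in $\R^d$, for some $d\ge1$. Multiples of a random sign are spherical with $d=1$, and centered uniform variables are spherical with $d=3$.

\begin{lemma}[Moment Comparison]\label{lem:moment}
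Let $S_0,\dots,S_m$ be independent. Suppose that $S_0$ is spherical and that each other $S_j$ is centered and either uniform or Gaussian, possibly with variance zero. Then
\[
\E\Big|\sum_jS_j\Big|\ge\kappa^{-1}\Big(\sum_j\E S_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $V$ be uniform on $[-r,r]$ and put $\varphi(s)=\E|\sqrt s+V|$. Then $\varphi(s)=(s+r^2)/(2r)$ for $s<r^2$ and $\varphi(s)=\sqrt s$ otherwise, so $\varphi$ is concave on $[0,\infty)$. Concavity persists when $V$ is an integrable mixture of such uniform variables. This covers every sum of independent centered uniform and Gaussian variables, since such a sum is zero or has an even log-concave density.

Let $S=b^T\omega$ be spherical and independent of $V$. A standard Gaussian vector has the law of $\chi\omega$, where $\chi\ge0$ is independent of $\omega$ and $\E\chi^2=1$. Thus $\chi S$ is Gaussian with the same variance as $S$. Taking $\chi$ independent of $V$ as well, Jensen's inequality gives
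\[
\E|\chi S+V|=\E\varphi(\chi^2S^2)\le\E\varphi(S^2)=\E|S+V|.
\]
We can therefore replace $S_0$, and then each uniform summand in turn, by a Gaussian variable of the same variance without increasing the expected absolute sum. At the end the sum is Gaussian.
\end{proof}

The case $d=m=1$ gives, for all $\mu,\sigma\in\R$,
\begin{equation}\label{eq:shift}
\E|\mu+\sigma G|\ge\kappa^{-1}\sqrt{\mu^2+\sigma^2}.
\end{equation}

\begin{proposition}[Disturbed Energy]\label{prop:ED}
For every $x_0$,
\begin{equation}\label{eq:amp}
E_D^*(\ow)\le\widehat E_D(\ow)\le E_D^*(\kappa\ow).
\end{equation}
Consequently,
\begin{equation}\label{eq:res}
\Delta\le\widehat E_D-E_N^*\le\frac\pi2\,\Delta.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:min}, for every $s>0$,
\begin{equation}\label{eq:norm}
\sqrt{E_D^*(s\ow)}=\max_{\|\xi\|=1}\big[a^T\xi+s\,h(\xi)\big].
\end{equation}
Choosing $Y=\xi\xi^T$ in \eqref{eq:Ehat} proves the first inequality in \eqref{eq:amp}.

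For the second, fix a feasible $Y$. Put $\overline\xi=Ya/\|a\|_Y$, or $\overline\xi=0$ if $\|a\|_Y=0$. By the Cauchy--Schwarz inequality, $Y-\overline\xi\,\overline\xi^T\succeq0$. Let $\xi$ be Gaussian with this covariance and with mean $\overline\xi$. Then
\[
\E\,\xi\xi^T=Y,\qquad\E\|\xi\|\le1,\qquad\E\,a^T\xi=\|a\|_Y.
\]
Applying \eqref{eq:shift} to each $g_i(t)^T\xi$ and integrating gives $\kappa\,\E h(\xi)\ge H(Y)$. By \eqref{eq:norm} and homogeneity,
\[
\|a\|_Y+H(Y)\le\E\big[a^T\xi+\kappa h(\xi)\big]\le\sqrt{E_D^*(\kappa\ow)}\;\E\|\xi\|\le\sqrt{E_D^*(\kappa\ow)}.
\]
This proves \eqref{eq:amp}. Subtracting $E_N^*$ and using \eqref{eq:scale} with $s=\kappa$ gives \eqref{eq:res}.
\end{proof}

For $x_0=0$, this is Nesterov's theorem. For other initial states, the mean $\overline\xi$ preserves the nominal term exactly, so that the loss falls on the disturbance alone.

\begin{remark}
The proof also produces a costly disturbance. Let $Y$ be optimal in \eqref{eq:Ehat} for the amplitude $\ow/\kappa$, and draw $\xi$ as above. Since $a^T\xi+h(\xi)=\xi^T(a+v(w_\xi))$ and $\E\|\xi\|^2=1$, the Cauchy--Schwarz inequality gives
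\[
\E\,E(x_0,w_\xi)\ge\big(\E[a^T\xi+h(\xi)]\big)^2\ge\widehat E_D(\ow/\kappa)\ge E_N^*+\frac2\pi\Delta(x_0,\ow).
\]
Thus the random disturbance \eqref{eq:wxi} consumes, on average, at least a fraction $2/\pi$ of the reserve.
\end{remark}

\section{Cost of Disturbance Metrics}\label{sec:metrics}
For a radius $R>0$, the additive and multiplicative metrics of \cite{PBDO} are
\[
r_A=\sup_{\|x_0\|\le R}\Delta,\qquad r_M=\inf_{\|x_0\|\ge R}\frac{E_N^*}{E_D^*}.
\]
Since $r_M\to1$ as $R\to\infty$, a constant-factor estimate of $r_M$ says little for large $R$. We instead estimate the \emph{relative reserve}
\[
\delta_M=\frac1{r_M}-1=\sup_{\|x_0\|\ge R}\frac{\Delta}{E_N^*}.
\]
With $\gamma=2\oq\|D\|_1$ and $l=\lambda_{\min}(M^2)$, Propositions 2 and 3 of \cite{PBDO} read
\begin{equation}\label{eq:oldmetrics}
r_A\le c+\gamma R\sqrt n,\qquad\delta_M\le\frac{c+\gamma R\sqrt n}{lR^2}.
\end{equation}
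For later use, the first part of \eqref{eq:scale} gives
\begin{equation}\label{eq:crude}
\rho^2\le r_A\le\rho^2+2\rho R\|M\|,\qquad\rho^2\le lR^2\delta_M\le\rho^2+2\rho R\sqrt l.
\end{equation}

Both of our programs range over matrices with $n\times n$ blocks,
\begin{equation}\label{eq:block}
\begin{bmatrix}X&C\\C^T&Y\end{bmatrix}\succeq0.
\end{equation}
Such a matrix factors as $X=FF^T$, $C=FK^T$, $Y=KK^T$ with $F,K\in\R^{n\times2n}$. After multiplying $F$ and $K$ on the right by one orthogonal matrix, we may assume that $F^TF$ is diagonal. We always use such a factorization.

We begin with the additive metric. Define
\begin{equation}\label{eq:rAhat}
\widehat r_A=\sup\Big\{2H(Y)-\tr\big(Y-2MC+M^2X\big):\ \eqref{eq:block}\text{ holds},\ \tr X\le R^2\Big\}.
\end{equation}
A Gaussian initial state with covariance $X$ is unbounded, so it cannot be used to round \eqref{eq:rAhat}. The following vector keeps the Gaussian constant $\kappa$ and has a bounded quadratic form.

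\begin{lemma}[Bounded Substitute for a Gaussian Vector]\label{lem:sub}
For every $d\times d$ matrix $P\succeq0$, there is a bounded random vector $z\in\R^d$ such that
\[
\E\,zz^T=I,\qquad z^TPz\le\tfrac32\tr P\ \text{ almost surely},\qquad\E|b^Tz|\ge\kappa^{-1}\|b\|\ \text{ for all }b\in\R^d.
\]
\end{lemma}

\begin{proof}
After a rotation, $P$ is diagonal with entries $\mu_1\ge\mu_2\ge\cdots$. We append zero entries as needed and discard the extra coordinates of $z$ at the end. For $k\in\{1,2\}$, split the coordinates into a first block of size $k$, followed by consecutive blocks of size three. Choose the blocks of $z$ independently, with a block of size $j$ uniform on the sphere of radius $\sqrt j$ in $\R^j$. Then $\E\,zz^T=I$. For every $b$, the contribution of the first block to $b^Tz$ is spherical and the other contributions are centered uniform variables. Lemma~\ref{lem:moment} gives $\E|b^Tz|\ge\kappa^{-1}\|b\|$.

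A block of size $j$ contributes to $z^TPz$ at most $j$ times its first entry of $P$. Hence $z^TPz\le s_k$, where
\[
s_1=\mu_1+3(\mu_2+\mu_5+\mu_8+\cdots),\qquad s_2=2\mu_1+3(\mu_3+\mu_6+\mu_9+\cdots).
\]
Since $s_1+s_2\le3\tr P$, one of the two choices of $k$ has $s_k\le\frac32\tr P$.
\end{proof}

\begin{proposition}[Additive Metric]\label{prop:rA}
For every $R>0$,
\[
r_A(R,\ow)\le\widehat r_A\le r_A\big(\sqrt{3/2}\,R,\ \kappa\ow\big)\le\frac\pi2\,r_A(R,\ow).
\]
\end{proposition}

\begin{proof}
For $\|x_0\|\le R$ and any $\xi$, the point $(X,C,Y)=(x_0x_0^T,x_0\xi^T,\xi\xi^T)$ is feasible in \eqref{eq:rAhat}, with objective $2h(\xi)-\|\xi-Mx_0\|^2$. The first inequality follows from \eqref{eq:exact}.

Now fix any feasible point. Its objective equals $2H(Y)-\|K-MF\|_F^2$. Take $z$ from Lemma~\ref{lem:sub} with $P=F^TF$, and set $x_0=Fz$ and $\xi=Kz$. Then $\|x_0\|^2\le\frac32R^2$ almost surely. By \eqref{eq:exact} for the amplitude $\kappa\ow$,
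\[
r_A\big(\sqrt{3/2}\,R,\ \kappa\ow\big)\ge2\kappa h(\xi)-\|\xi-Mx_0\|^2\quad\text{almost surely}.
\]
Lemma~\ref{lem:sub} gives $\kappa\,\E h(\xi)\ge H(Y)$ and $\E\|\xi-Mx_0\|^2=\|K-MF\|_F^2$. Taking expectations proves the second inequality. The third holds because $3/2<\pi/2$, $r_A$ is nondecreasing in $R$, and $r_A(\kappa R,\kappa\ow)=\kappa^2r_A(R,\ow)$.
\end{proof}

The multiplicative metric needs a different argument, since its initial states lie outside a ball. Let $L=M^{-1}/R$, and define
\begin{equation}\label{eq:Phi}
\Phi(s,\xi)=\max_{\|y\|\le s}\big[2\xi^TLy+\|Ly\|^2\big].
\end{equation}

\begin{lemma}[Inversion]\label{lem:inv}
We have $\delta_M=\max_{\|\xi\|=1}\Phi(h(\xi),\xi)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:opnorm}
\frac1{r_M}=\max_{\|y\|\le1,\ v\in\mathcal Z}\big\|I+v(Ly)^T\big\|^2.
\end{equation}
Given $\|x_0\|\ge R$, take $y=Rx_0/\|x_0\|^2$. Then $\|y\|\le1$ and $(Ly)^Ta=1$, so $a+v=(I+v(Ly)^T)a$. Thus $1/r_M$ is at most the right side of \eqref{eq:opnorm}.

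Conversely, fix $\|y\|\le1$, $v\in\mathcal Z$ and a vector $b\ne0$, and consider the ratio $\|(I+v(Ly)^T)b\|^2/\|b\|^2$. If $(Ly)^Tb=0$, the ratio is $1\le1/r_M$. Otherwise, rescale $b$ so that $(Ly)^Tb=1$, and put $x_0=M^{-1}b$. Then $y^Tx_0=R$, so $\|x_0\|\ge R$, and the ratio is $\|Mx_0+v\|^2/\|Mx_0\|^2\le1/r_M$. This proves \eqref{eq:opnorm}.

By transposition, the right side of \eqref{eq:opnorm} is the maximum of $\|\xi+(v^T\xi)Ly\|^2$ over unit vectors $\xi$, $\|y\|\le1$ and $v\in\mathcal Z$. For fixed $\xi$, the vector $(v^T\xi)y$ ranges over the ball of radius $h(\xi)$. Expanding the square finishes the proof.
\end{proof}

This suggests the bound
\begin{equation}\label{eq:dhat}
\widehat\delta_M=\max\Big\{\tr\big(2LC+L^2X\big):\ \eqref{eq:block}\text{ holds},\ \tr Y=1,\ \tr X\le H(Y)^2\Big\}.
\end{equation}
The function $H^2$ is nonnegative, quasiconcave and homogeneous of degree one. It is therefore concave, and \eqref{eq:dhat} is a convex program.

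\begin{proposition}[Multiplicative Metric]\label{prop:rM}
For every $R>0$, we have $\delta_M\le\widehat\delta_M\le\frac\pi2\delta_M$. Equivalently,
\[
\frac1{1+\widehat\delta_M}\le r_M\le\frac1{1+\frac2\pi\widehat\delta_M}.
\]
\end{proposition}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:inv} by taking $(X,C,Y)=(yy^T,y\xi^T,\xi\xi^T)$ with $\|\xi\|=1$ and $\|y\|\le h(\xi)$. For the second, fix a feasible point of \eqref{eq:dhat}. Let $z$ be a standard Gaussian vector in $\R^{2n}$, and put
\[
\xi=Kz,\qquad s=\E h(\xi)=H(Y)/\kappa>0.
\]
By Lemma~\ref{lem:inv} and homogeneity, $\Phi(h(\xi),\xi)\le\delta_M\|\xi\|^2$. Since $\E\|\xi\|^2=1$, it suffices to show that
\begin{equation}\label{eq:two}
\E\,\Phi(h(\xi),\xi)\ \ge\ \E\,\Phi(s,\xi)\ \ge\ \frac2\pi\tr\big(2LC+L^2X\big).
\end{equation}

For the first inequality in \eqref{eq:two}, we use the standard multiplier of the trust-region problem \eqref{eq:Phi}; see \cite{MS}. With $\nu_0=\|L\|^2$, let
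\[
\nu(\xi)=\inf\big\{\nu>\nu_0:\ \|(\nu I-L^2)^{-1}L\xi\|\le s\big\}.
\]
Then $\nu_0\le\nu(\xi)\le\nu_0+\|L\xi\|/s$, and there is a vector $y$ with
\begin{equation}\label{eq:kkt}
\|y\|=s,\qquad\big(\nu(\xi)I-L^2\big)y=L\xi.
\end{equation}
If $\nu(\xi)>\nu_0$, this follows from continuity. If $\nu(\xi)=\nu_0$, the vectors $(\nu I-L^2)^{-1}L\xi$ converge as $\nu\downarrow\nu_0$ to a solution of norm at most $s$, and we add a vector from the kernel of $\nu_0I-L^2$. The vector $y$ attains $\Phi(s,\xi)$. Indeed, on the ball the objective in \eqref{eq:Phi} is at most the concave function $y'\mapsto2\xi^TLy'+\|Ly'\|^2+\nu(\xi)(s^2-\|y'\|^2)$, which is stationary at $y$ and equals the objective there.

Put $\tau=h(\xi)/s$. The vector $\tau y$ is feasible for $\Phi(h(\xi),\xi)$. Using $\tau^2\ge2\tau-1$ and then \eqref{eq:kkt}, we obtain
\begin{align*}
\Phi(h(\xi),\xi)&\ge\Phi(s,\xi)+2(\tau-1)\big(\xi^TLy+\|Ly\|^2\big)\\
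&=\Phi(s,\xi)+2s\,\nu(\xi)\big(h(\xi)-s\big).
\end{align*}
The last term has expectation $2s\operatorname{Cov}(\nu(\xi),h(\xi))$, so we must show that this covariance is nonnegative. For $\nu'>\nu_0$, the set
\[
\{\xi:\nu(\xi)\le\nu'\}=\{\xi:\|(\nu'I-L^2)^{-1}L\xi\|\le s\}
\]
is a centered ellipsoid, and for $\nu'<\nu_0$ the sublevel set is empty. By Hoeffding's covariance formula and \eqref{eq:KS}, every vector $b$ satisfies
\[
\operatorname{Cov}\big(\nu(\xi),|b^T\xi|\big)=\iint\Big[\mathbb P\big(\nu(\xi)\le\nu',|b^T\xi|\le r\big)-\mathbb P\big(\nu(\xi)\le\nu'\big)\mathbb P\big(|b^T\xi|\le r\big)\Big]\dd\nu'\dd r\ge0.
\]
Taking $b=g_i(t)$, summing over $i$ and integrating over $t$ gives $\operatorname{Cov}(\nu(\xi),h(\xi))\ge0$.

For the second inequality in \eqref{eq:two}, take $\widetilde y=\kappa^{-1}F\sign(z)$. Since $F^TF$ is diagonal, $\|\widetilde y\|^2=\kappa^{-2}\tr X\le s^2$ almost surely, so $\widetilde y$ is feasible for $\Phi(s,\xi)$. Also $\E[\sign(z)z^T]=\kappa^{-1}I$, which gives
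\[
\E\,\widetilde y\xi^T=\kappa^{-2}C,\qquad\E\,\widetilde y\widetilde y^T=\kappa^{-2}X.
\]
The expected objective of $\widetilde y$ is therefore $\kappa^{-2}\tr(2LC+L^2X)$, as required.
\end{proof}

We close this section by showing that the new bounds are at least as good as the earlier ones on every instance.

\begin{proposition}[Comparison]\label{prop:compare}
The values $\widehat E_D$, $\widehat r_A$ and $\widehat\delta_M$ are at most the corresponding right sides of \eqref{eq:old} and \eqref{eq:oldmetrics}.
\end{proposition}

\begin{proof}
By \eqref{eq:M}, the matrix $O=\Lambda^{1/2}U^Te^{At_f}M^{-1}$ is orthogonal, and $D=\Lambda^{1/2}OM$. Let $o_j^T$ be the rows of $O$, and put $y_j=\|o_j\|_Y$. Then $\sum_jy_j^2=\tr Y$, and $\|b\|_Y\le\sum_j|o_j^Tb|\,y_j$ for every $b$. Since $Og_i(t)=\Lambda^{1/2}U^Te^{A(t_f-t)}e_i$, we have $\sum_i|o_j^Tg_i(t)|\le\sqrt{\lambda_j}\,\|U\|_1\|e^{A(t_f-t)}\|_\infty$. Hence
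\begin{equation}\label{eq:Hold}
H(Y)\le\oq\sum_j\sqrt{\lambda_j}\,y_j.
\end{equation}
The Cauchy--Schwarz inequality now gives $\widehat E_D\le\sum_j(|o_j^Ta|+\oq\sqrt{\lambda_j})^2$, which is the right side of \eqref{eq:old}.

In \eqref{eq:rAhat}, put $d_j=\|o_j^T(K-MF)\|$, so that $y_j\le\|o_j^TMF\|+d_j$. By \eqref{eq:Hold} and $2\oq\sqrt{\lambda_j}d_j-d_j^2\le\oq^2\lambda_j$, the objective is at most
\[
c+2\oq\sum_j\|e_j^TDF\|\le c+2\oq\|D\|_1\sum_k\sqrt{X_{kk}}\le c+\gamma R\sqrt n.
\]

In \eqref{eq:dhat}, we have $\|K\|_F=1$, and \eqref{eq:Hold} gives $\|F\|_F^2\le H(Y)^2\le c$. Since $\|L\|=1/(R\sqrt l)$, the objective is at most $(c+2R\sqrt{cl})/(lR^2)$. Finally, $2\sqrt{cl}\le2\oq\|\Lambda^{1/2}OM\|_F=2\oq\|D\|_F\le\gamma\sqrt n$.
\end{proof}

\section{Computing the Bounds}\label{sec:comp}
We measure the cost of our methods by the size of a semidefinite program or by the number of evaluations of $h$, and do not count bit operations.

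\subsection{Semidefinite Form}
The integral in \eqref{eq:H} can be discretized with a relative error that does not depend on the conditioning of $W_B$.

\begin{proposition}[Discretization]\label{prop:disc}
Let $\varepsilon>0$, and let $N\ge\|A\|_\infty t_f/\varepsilon$ be a positive integer. In \eqref{eq:Ehat}, \eqref{eq:rAhat} and \eqref{eq:dhat}, replace $H$ by
\[
H_N(Y)=e^\varepsilon\,\frac{\ow t_f}N\sum_{k=0}^{N-1}\sum_{i=1}^n\|g_i(kt_f/N)\|_Y.
\]
Each maximization becomes a semidefinite program with one matrix constraint of order at most $2n$ and $O(nN)$ constraints of order at most two. The resulting upper bounds on $\Delta$, $r_A$ and $\delta_M$ are valid, and exceed them by a factor of at most $e^{4\varepsilon}\pi/2$.
\end{proposition}

\begin{proof}
Since $g_i(t+s)=\sum_j(e^{-As})_{ji}\,g_j(t)$, the triangle inequality gives
\[
\sum_i\|g_i(t+s)\|_Y\le e^{\|A\|_\infty|s|}\sum_i\|g_i(t)\|_Y
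\]
for $s$ of either sign. Thus $H\le H_N\le e^{2\varepsilon}H$. All three programs are monotone in $H$, and $e^{2\varepsilon}H$ is the function \eqref{eq:H} for the amplitude $e^{2\varepsilon}\ow$. By \eqref{eq:scale}, this change of amplitude multiplies $\Delta$, $r_A$ and $\delta_M$ by at most $e^{4\varepsilon}$. Propositions \ref{prop:ED}--\ref{prop:rM} give the stated factor.

Write $H_N(Y)=\sum_j\|b_j\|_Y$ with $nN$ vectors $b_j$. A term $\|b\|_Y$ in an objective is represented by a variable $r$ with $r^2\le b^TYb$. The constraint $\tr X\le H_N(Y)^2$ holds exactly when there are numbers $r_j$ with $r_j^2\le(\tr X)(b_j^TYb_j)$ and $\sum_jr_j\ge\tr X$. These are linear matrix inequalities of order at most two.
\end{proof}

\subsection{Optimality of the Constant}
For a rational matrix $P\succeq0$, let $\operatorname{opt}(P)=\max_{s\in\{-1,1\}^n}s^TPs$. By \cite[Theorem 1.3]{BRS}, which is stated there for the square root of this quantity, it is NP-hard to approximate $\operatorname{opt}(P)$ within any constant factor smaller than $\pi/2$.

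\begin{proposition}[Hardness]\label{prop:hard}
Given rational data, it is NP-hard to approximate any one of $\Delta$, $r_A$ and $\delta_M$ within a constant factor smaller than $\pi/2$. This holds even when $A=0$ and $t_f=\ow=1$.
\end{proposition}

\begin{proof}
Let $P\ne0$, and fix a small rational $\varepsilon>0$. Averaging over $s$ gives $\operatorname{opt}(P)\ge\tr P$. Adding $\varepsilon(\tr P/n)I$ to $P$ therefore changes $\operatorname{opt}(P)$ by a factor of at most $1+\varepsilon$, and we may assume $P\succ0$.

Gaussian elimination writes $P^{-1}=\sum_jd_jb_jb_j^T$ with rational vectors $b_j$ and rational numbers $d_j>0$. A positive rational $k/k'=kk'/k'^2$ is a sum of polynomially many rational squares, because each power of two in the binary expansion of $kk'$ is a sum of at most two squares. We thus obtain, in polynomial time, a rational $B$ with $BB^T=P^{-1}$.

With $A=0$ and $t_f=\ow=1$, the system is controllable, $M^2=P$ and $\rho^2=\operatorname{opt}(P)$. Also $\sqrt l\le\|M\|\le\sqrt{\tr P}\le\rho$. Take $R=\varepsilon$ and $x_0=\varepsilon e_1$. By \eqref{eq:scale} and \eqref{eq:crude}, each of $\Delta$, $r_A$ and $lR^2\delta_M$ lies between $\operatorname{opt}(P)$ and $(1+2\varepsilon)\operatorname{opt}(P)$. The eigenvalue $l=\lambda_{\min}(P)$ can be computed within a factor $1+\varepsilon$ in polynomial time. Since $\varepsilon$ is arbitrary, the claim follows from \cite{BRS}.
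\end{proof}

\subsection{Systems with Few Actuators}
The instances in Proposition~\ref{prop:hard} have at least as many inputs as states. With few inputs and a moderate horizon, a few directions are far more expensive to control than all the others, and we can search over these directly. Let $\theta=\|A\|t_f$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$. The next estimate is in the spirit of the singular value bounds of Beckermann and Townsend \cite{BT} for structured matrices.

\begin{lemma}[Spectral Decay]\label{lem:decay}
If $m\ge1$ and $mp<n$, then $\sigma_{mp+1}\le(\theta^m/m!)\,\sigma_1$.
\end{lemma}

\begin{proof}
We may assume that $A$ is invertible, by applying the result to $A+sI$ and letting $s\to0$. For $\eta\in\R^n$, put $f_\eta(t)=B^Te^{-A^Tt}\eta$. By \eqref{eq:M}, $\|f_\eta\|_{\mathcal L_2}=\|M^{-1}\eta\|$, where the norm is taken over $[0,t_f]$.

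The span of $\phi_1,\dots,\phi_{mp+1}$ contains a unit vector $\eta$ that satisfies the $mp$ linear equations $B^T(A^T)^{-j}\eta=0$, $j=1,\dots,m$. Let $\zeta=(-A^T)^{-m}\eta$, so that $\|\zeta\|\ge\|A\|^{-m}$. The derivatives of $f_\zeta$ of orders $0,\dots,m-1$ vanish at zero, and its $m$th derivative is $f_\eta$. Hence
\[
f_\zeta(t)=\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}f_\eta(s)\dd s.
\]
Young's convolution inequality gives
\[
\frac{\|A\|^{-m}}{\sigma_1}\le\|f_\zeta\|_{\mathcal L_2}\le\frac{t_f^m}{m!}\|f_\eta\|_{\mathcal L_2}\le\frac{t_f^m}{m!\,\sigma_{mp+1}}.\qedhere
\]
\end{proof}

We combine this lemma with a standard grid search. The search needs a number $\widehat\rho$ with $\rho\le\widehat\rho\le2\rho$, which Proposition~\ref{prop:disc} supplies when applied with $x_0=0$ and $\varepsilon=1/10$.

\begin{proposition}[Few Actuators]\label{prop:few}
Let $0<\varepsilon<1$. Let $m$ be the least positive integer with $e^{2\theta}\theta^m/m!\le\sqrt{\varepsilon/(2n)}$, and put $k=\min\{n,mp\}$. From $\widehat\rho$ and $\phi_1,\dots,\phi_k$ one can construct a set $\mathcal N$ of at most $(200/\varepsilon)^{k/2}$ vectors such that, for every $x_0$,
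\begin{equation}\label{eq:ptas}
(1-\varepsilon)\Delta\le\max_{\eta\in\mathcal N}\big[2h(a+\eta)-\|\eta\|^2\big]\le\Delta.
\end{equation}
For a maximizing $\eta$, the disturbance $w_{a+\eta}$ requires at least $(1-\varepsilon)\Delta$ of additional energy. For fixed $p$ and $\varepsilon$, the size of $\mathcal N$ is polynomial in $n$ if $\theta=O(\log n)$, and is $n^{o(1)}$ if $\theta$ is bounded.
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$. We first show that
\begin{equation}\label{eq:tail}
\|v-\Pi v\|^2\le\varepsilon\rho^2/2\qquad\text{for all }v\in\mathcal Z.
\end{equation}
This is trivial if $k=n$. Otherwise, note that $\|M^{-1}v\|\le\ow t_f\sqrt n\,e^\theta$, so $\|v-\Pi v\|\le\sigma_{k+1}\ow t_f\sqrt n\,e^\theta$. On the other hand,
\[
\rho\ge h(\phi_1)=\sigma_1\ow\int_0^{t_f}\|e^{-A^Tt}\phi_1\|_1\dd t\ge\sigma_1\ow t_fe^{-\theta}.
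\]
Lemma~\ref{lem:decay} and the choice of $m$ now give \eqref{eq:tail}.

Put $d=\widehat\rho\sqrt{\varepsilon/(8k)}$, and let $\mathcal N$ consist of the integer combinations of $d\phi_1,\dots,d\phi_k$ of norm at most $\widehat\rho$. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Placing disjoint cubes of side $d$ around the points of $\mathcal N$ gives
\[
|\mathcal N|\le\Big(\frac{2\pi e}k\Big)^{k/2}\Big(\sqrt{\frac{8k}\varepsilon}+\frac{\sqrt k}2\Big)^k\le\Big(\frac{200}\varepsilon\Big)^{k/2}.
\]
Let $v\in\mathcal Z$ attain $\Delta$. Rounding the coordinates of $\Pi v$ toward zero produces $\eta\in\mathcal N$ with $\|\Pi v-\eta\|^2\le kd^2\le\varepsilon\rho^2/2$. By \eqref{eq:tail} and \eqref{eq:scale}, $\|v-\eta\|^2\le\varepsilon\rho^2\le\varepsilon\Delta$. Identity \eqref{eq:id} with $\xi=a+\eta$ gives
\[
2h(a+\eta)-\|\eta\|^2\ge\Delta-\|v-\eta\|^2\ge(1-\varepsilon)\Delta.
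\]
The upper bound in \eqref{eq:ptas} and the claim about $w_{a+\eta}$ follow from Lemma~\ref{lem:worst}.

Finally, $\theta^m/m!\le e^{e\theta-m}$ shows that $m\le5\theta+\frac12\ln(2n/\varepsilon)+1$. If $\theta$ is bounded, the growth of $m!$ gives $m=o(\log n)$. These two estimates yield the claims on the size of $\mathcal N$.
\end{proof}

The integrals in \eqref{eq:ptas} need not be exact. Since $2h(a)\le\Delta$ and $h(\eta)\le\rho\widehat\rho\le2\Delta$, a relative error $\varepsilon'$ in $h$ changes the maximum by at most $5\varepsilon'\Delta$. The Riemann sums of Proposition~\ref{prop:disc} therefore suffice.

\section{Examples}\label{sec:examples}
We compare the bounds on two systems for which they can be evaluated by hand.

First, let $A=\operatorname{diag}(1,-1)$ and $B=I$. Then
\[
M^2=\operatorname{diag}\Big(\frac2{1-e^{-2t_f}},\ \frac2{e^{2t_f}-1}\Big),\qquad\mathcal Z=[-\beta,\beta]^2,\qquad\beta=\ow\sqrt{2\tanh(t_f/2)}.
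\]
We have $H(Y)=\beta(\sqrt{Y_{11}}+\sqrt{Y_{22}})$ and $\|a\|_Y\le|a_1|\sqrt{Y_{11}}+|a_2|\sqrt{Y_{22}}$. The Cauchy--Schwarz inequality shows that our bound is exact:
\[
\widehat E_D=E_D^*=(|a_1|+\beta)^2+(|a_2|+\beta)^2.
\]
As $t_f\to\infty$ with $x_0$ and $R$ fixed, both $\rho$ and $\|M\|$ stay bounded. By \eqref{eq:scale} and \eqref{eq:crude}, so do $\Delta$, $r_A$ and $lR^2\delta_M$. In contrast, $\oq=\ow(e^{t_f}-1)$ and $c\ge2\ow^2(e^{t_f}-1)^2$. Thus \eqref{eq:old} and \eqref{eq:oldmetrics} overestimate all three quantities by factors that grow exponentially with the horizon.

Second, consider one period of a harmonic oscillator:
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad t_f=2\pi.
\]
Here $M^2=I/\pi$ and $h(\xi)=8\ow\|\xi\|/\sqrt\pi$, so $E_D^*=(\|x_0\|+8\ow)^2/\pi$. For $\tr Y=1$, we have $\sum_i\|g_i(t)\|_Y\le\sqrt{2/\pi}$, with equality at $Y=I/2$. At $x_0=0$, the true reserve is therefore $64\ow^2/\pi$ and our bound is $8\pi\ow^2$. Their ratio is $\pi^2/8\approx1.23$, so the relaxation need not be exact even with two states. The bound \eqref{eq:old} is at least $128\ow^2/\pi$, twice the true value.

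\section{Concluding Remarks}\label{sec:conclusion}
We have replaced the three bounds of \cite{PBDO} by convex programs that determine the reserve, the additive metric and the relative reserve within a factor $\pi/2$. Unless $\mathrm{P}=\mathrm{NP}$, no smaller constant is achievable in polynomial time for general systems. For a fixed number of actuators and $\|A\|t_f=O(\log n)$, a search of polynomial size finds the reserve at a given state, and a nearly worst disturbance, to any fixed accuracy. We do not know whether the constant $\pi/2$ remains optimal for single-input systems over long horizons. Our results also retain the assumptions of unconstrained inputs and advance knowledge of the disturbance, and comparable guarantees for causal or saturated controllers remain to be found.

\begin{thebibliography}{99}
\bibitem{PBDO} R.~Padmanabhan, C.~Bakker, S.~A. Dinkar, and M.~Ornik, ``How much reserve fuel: Quantifying the maximal energy cost of system disturbances,'' arXiv:2408.10913, 2024.
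\bibitem{PO24} R.~Padmanabhan and M.~Ornik, ``Energetic resilience of linear driftless systems,'' arXiv:2410.00323, 2024.
\bibitem{PO25} R.~Padmanabhan and M.~Ornik, ``Approximate energetic resilience of nonlinear systems under partial loss of control authority,'' arXiv:2502.07603, 2025.
\bibitem{DPOJ} R.~Das, R.~Padmanabhan, M.~Ornik, and P.~Jagtap, ``Energetic resilience under temporal logic specifications,'' arXiv:2604.14203, 2026.
\bibitem{Rietz} R.~E. Rietz, ``A proof of the Grothendieck inequality,'' \emph{Israel Journal of Mathematics}, vol.~19, pp. 271--276, 1974.
\bibitem{Nesterov} Yu.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optimization Methods and Software}, vol.~9, pp. 141--160, 1998.
\bibitem{BOV} J.~Bri\"et, F.~M. de~Oliveira~Filho, and F.~Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' arXiv:0910.5765, 2009.
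\bibitem{BRS} J.~Bri\"et, O.~Regev, and R.~Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' arXiv:1412.4413, 2014.
\bibitem{JKN} A.~Juditsky, G.~Kotsalis, and A.~Nemirovski, ``Tight computationally efficient approximation of matrix norms with applications,'' arXiv:2110.04389, 2021.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM Journal on Optimization}, vol.~12, pp. 811--833, 2002.
\bibitem{Khatri} C.~G. Khatri, ``On certain inequalities for normal distributions and their applications to simultaneous confidence bounds,'' \emph{Annals of Mathematical Statistics}, vol.~38, pp. 1853--1867, 1967.
\bibitem{Sidak} Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{Journal of the American Statistical Association}, vol.~62, pp. 626--633, 1967.
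\bibitem{LO} R.~Lata\l a and K.~Oleszkiewicz, ``A note on sums of independent uniformly distributed random variables,'' \emph{Colloquium Mathematicum}, vol.~68, pp. 197--206, 1995.
\bibitem{MS} J.~J. Mor\'e and D.~C. Sorensen, ``Computing a trust region step,'' \emph{SIAM Journal on Scientific and Statistical Computing}, vol.~4, pp. 553--572, 1983.
\bibitem{BT} B.~Beckermann and A.~Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~38, pp. 1227--1248, 2017.
\end{thebibliography}

\end{document}
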